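# Communication Complexity of Exact Sampling that Leaves the Common Randomness i.i.d.

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exact sampler selects a sample with law $P$ from a shared i.i.d. sequence with law $Q$. We ask what it costs to leave the other samples i.i.d., so that they can be used again. The samples are placed on $\mathbb Z^d$, and the array seen from the selected site must be i.i.d. away from that site and independent of the output. With unrestricted codes, this requirement raises the optimal Campbell cost of order $t>0$ by at most a constant depending only on $t$. The answer changes for codes whose lengths are nondecreasing in the index, with sites indexed by distance from the origin. For $d\ge3$, the optimal cost per i.i.d. sample is then the Rényi divergence whose order is the median of $1+t$, $d/(d-1)$ and $1/(1-t)^+$, provided a slightly higher order is finite. For $d\le2$ and $P\ne Q$, the order is $1/(1-t)$ when $t<1/2$, under the same proviso, and the cost is infinite when $t\ge1/2$. These rates follow from one-shot bounds that determine the smallest $t$th moment of the index, for all $P\ll Q$, up to a factor depending only on $d$ and $t$.

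## I. Introduction

In exact sampling, two parties share an i.i.d. sequence $U_1,U_2,\ldots$ with law $Q$. The sender knows a target $P\ll Q$ and describes an index $K$ for which $U_K\sim P$ [1], [2]. If a uniquely decodable binary code gives index $k$ a codeword of length $n_k$, the Campbell cost [3] of order $t>0$ is
$$L(t)=\frac1t\log\mathbb E\big[2^{tn_K}\big].$$
Hill, Alajaji and Linder [1] identified the optimal cost per sample for product distributions as $D_{1+t}(P\|Q)$. For causal samplers with a nonincreasing index distribution and $t<1$, they obtained the larger lower bound $D_{1/(1-t)}(P\|Q)$ under a moment assumption.

A sampler may pass over exponentially many proposals to use just one. Can the others serve as common randomness for the next message? The difficulty is that not being selected is informative. Unless $P=Q$, neither deleting the selected sample nor overwriting it leaves an i.i.d. sequence with law $Q$ (Proposition 2).

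The parties can, however, relabel the samples using the message. We study a simple relabeling: arrange the samples on $\mathbb Z^d$ and move the origin to the selected site. We call a sampler *unbiased* if the unused samples are then i.i.d. with law $Q$ and independent of the output.

We determine the cost of unbiased sampling for two classes of codes. With arbitrary codes, unbiasedness costs a bounded number of bits at each order $t$. With monotone codes, such as the power-law and Elias codes of [1], there are three regimes when $d\ge3$. The governing Rényi order is $1/(1-t)$ for small $t$ and $1+t$ for large $t$. Thus both orders of [1] occur, although causality is never imposed. On the intermediate interval $1/d\le t\le1/(d-1)$, the order stays at the Sobolev exponent $d/(d-1)$.

Section II gives the model, earlier work and a summary of the results. Sections III and IV prove the one-shot lower and upper bounds. Section V treats product distributions, and Section VI gives examples. Most auxiliary results are proved in the Appendix.

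*Notation:* Logarithms are binary except for $\ln$, and $|x|$ is the $\ell^1$ norm on $\mathbb Z^d$. We write $\mathbb E[X;A]=\mathbb E[X\mathbf 1_A]$ and $\mathbb N_0=\{0,1,\ldots\}$. The symbols $\lesssim$ and $\asymp$ hide positive factors depending only on the dimension and the exponents involved, never on $P$ or $Q$. Throughout, $\alpha=1/(1+t)$.

## II. Preliminaries and Contributions Summary

### A. Rényi Information Measures

Let $P\ll Q$ be distributions on a Polish space $\mathcal U$. Put $r=dP/dQ$ and $w(h)=Q(r>h)$, so that $\int_0^\infty w=1$. For $\gamma>1$ and $0<a<1$, define
$$D_\gamma=\frac{\log\mathbb E_Q[r^\gamma]}{\gamma-1},\qquad H_a(K)=\frac{\log\sum_k\mathbb P(K=k)^a}{1-a},\qquad D^{\rm CS}_a=\frac{\log\int_0^\infty w(h)^a\,dh}{1-a}.$$
We usually omit the argument $(P\|Q)$. The Rényi divergence $D_\gamma$ is additive over products, nondecreasing in $\gamma$, and continuous in $\gamma$ where finite [4]. The quantity $D_a^{\rm CS}$ is a Rényi version of the channel simulation divergence; see [5], [6].

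By Campbell's theorem [3], the infimum of $L(t)$ over codes lies between $H_\alpha(K)$ and $H_\alpha(K)+1$. We also use the following basic bounds, for which we claim no novelty. Appendix A contains a proof.

**Proposition 1.** *For $0<a<1$ and $\gamma>1/a$,*
$$D_{1/a}\le D_a^{\rm CS}\le D_\gamma+c(a,\gamma).$$
*Moreover, every exact sampler satisfies $H_a(K)\ge D_a^{\rm CS}$.*

### B. Problem Setup

A sampler may use the entire shared sequence and private randomness. We first rule out the two obvious ways of keeping the unused samples.

**Proposition 2.** *Let $U_K\sim P$. Form $\{U_i'\}$ either by deleting $U_K$ and closing the gap, or by overwriting $U_K$ with an independent $U_0\sim Q$. If every $U_i'$ has law $Q$, then $P=Q$.*

*Proof.* For a Borel set $A$, the two operations give, respectively,
$$\sum_{i\le n}\mathbf 1_A(U_i)-\sum_{i<n}\mathbf 1_A(U'_i)=\mathbf 1_A(U_{\min\{K,n\}}),$$
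$$\sum_{i\le n}\big(\mathbf 1_A(U_i)-\mathbf 1_A(U'_i)\big)=\mathbf 1_{\{K\le n\}}\big(\mathbf 1_A(U_K)-\mathbf 1_A(U_0)\big).$$
Taking expectations and letting $n\to\infty$ yields $P(A)=Q(A)$. ∎

List the sites of $\mathbb Z^d$ as $z_1,z_2,\ldots$ in order of nondecreasing norm, and place $U_k$ at $z_k$. Then
$$k\asymp(1+|z_k|)^d.\tag{1}$$
The resulting array $V$ has law $\mu=Q^{\otimes\mathbb Z^d}$ on $\Omega=\mathcal U^{\mathbb Z^d}$. For $\omega\in\Omega$, write $(\theta_z\omega)_x=\omega_{x+z}$ and $r_x(\omega)=r(\omega_x)$. Under $r_0\mu$, the entries are independent, with law $P$ at the origin and $Q$ elsewhere.

**Definition 1.** A sampler with index $K$ and displacement $Z=z_K$ is *unbiased in dimension $d$* if $\theta_ZV\sim r_0\mu$.

An unbiased sampler is exact. After running it, the parties can move the origin to $Z$ and put one fresh shared sample there. The new array has law $\mu$ and is independent of the output, though not necessarily of the message. The procedure can therefore be repeated indefinitely, even with targets that depend on earlier outputs.

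A code is *monotone* if $n_1\le n_2\le\cdots$. Kraft's inequality then gives $n_k\ge\log k$, so
$$L(t)\ge\frac1t\log\mathbb E[K^t].\tag{2}$$
By sorting the lengths, (2) also holds for every code when the distribution of $K$ is nonincreasing, as assumed in [1, Thm. 5].

### C. Prior Work

The expected length of exact sampling was bounded in [2], [7], and Liu and Verdú [8] studied the moments of the index. The Campbell cost was brought to this problem in [1]. Flamich, Hill, Alajaji and Linder [6] have since characterized it for channel simulation up to an additive constant. They also report a related independent result of Fan and Wagner for a fixed target. These results place no condition on the unused samples.

In probability, Definition 1 is an instance of shift-coupling, and existence follows from a theorem of Thorisson [9]. The word "unbiased" comes from [10]. When $Q$ is Bernoulli and $P$ is a point mass, an unbiased sampler is called an *extra head scheme*. For that case, Liggett [11] and Holroyd and Liggett [12] achieved $\mathbb P(|Z|>y)=O(y^{-d/2})$, and showed that $\mathbb E|Z|^{d/2}=\infty$ is unavoidable for $d\le2$. Holroyd and Peres [13] achieved $\mathbb E\exp(c|Z|^d)<\infty$ for $d\ge3$, with $c$ depending on the coin.

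Related finiteness estimates are known for transport to Poisson [14] and compound Poisson [15] processes. We know of no earlier matching bounds that are uniform over the law of the weights $r_x$. The regimes found here cannot be distinguished in the extra head problem, where all Rényi divergences coincide.

Our proofs borrow several ideas. The lower bounds use the shift-coupling inequality [16] and a boundary argument in the manner of [12]. The upper bounds use dyadic matching [17], transport along a flow [18], [19], and the Pólya urn flow [20]. The field we construct is a truncated lattice analogue of the one in gravitational allocation [21]. The change of dimension uses an elementary case of orbit equivalence [22].

### D. Contributions

- For all $d$, $t$ and $P\ll Q$, we determine the smallest value of $\mathbb E[K^t]$ among unbiased samplers, up to a factor depending only on $d$ and $t$ (Theorems 1 and 2).
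- For $P\neq Q$, we show that finite mean displacement is possible exactly when $d\ge3$ and $D_{d/(d-1)}<\infty$ (Corollary 1).
- With arbitrary codes, we show that unbiased samplers come within a constant $c(t)$ of the best exact sampler in every dimension, including $d=1$ (Theorem 3).
- We find the optimal asymptotic cost for both classes of codes, assuming that a Rényi divergence of slightly higher order is finite (Theorem 4).

## III. Lower Bound on the Campbell Cost

For $d\ge3$, put $s=d/(d-1)$ and $\rho=\|r\|_{L^s(Q)}\ge1$, so that $\rho^d=2^{D_s}$. Define
$$B_d(t)=\begin{cases}
D^{\rm CS}_{1-t},& t<\min\{1/d,1/2\},\\[2pt]
D_s,& d\ge3,\ \ 1/d\le t<1/(d-1),\\[2pt]
\frac1t\log\mathbb E_Q\big[r^s\big(1+\ln^+(r^{1/d}/\rho)\big)\big],& d\ge3,\ \ t=1/(d-1),\\[2pt]
D_{1+t},& d\ge3,\ \ t>1/(d-1),\\[2pt]
\infty,& d\le2,\ \ t\ge1/2.
\end{cases}$$
The third expression is infinite if $\rho=\infty$. When $P=Q$, the choice $K=1$ is unbiased and optimal, so we exclude this case from the converse.

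**Theorem 1.** *Let $P\ne Q$. Every unbiased sampler in dimension $d$ satisfies*
$$\frac1t\log\mathbb E[K^t]\ge B_d(t)-c(d,t)$$
*for all $t>0$. The same lower bound holds for $L(t)$ under any monotone code.*

We use three lemmas, proved in Appendices B–D. The first concerns the fluctuations
$$\Delta_m=\mathbb E\Big|\frac1m\sum_{i\le m}r(U_i)-1\Big|.$$

**Lemma 1.** *For $0<t<1/2$,*
$$1+\sum_{j\ge0}2^{jdt}\Delta_{2^{jd}}\asymp\int_0^\infty w(h)^{1-t}\,dh.$$
*If $P\ne Q$, then $\liminf_m\sqrt m\,\Delta_m>0$.*

The second combines the three middle cases of $B_d(t)$. For $d\ge3$, $p\ge1$ and $g=r\mathbf 1_A$ with $A$ Borel, let $\rho_g=\|g\|_{L^s(Q)}$ and
$$\Psi_p(g)=\rho_g^p+\int_{\rho_g}^\infty y^{p-s-1}\,\mathbb E_Q[g^s;g>y^d]\,dy.$$

**Lemma 2.** *Let $d\ge3$ and $p=dt\ge1$. Then $\Psi_p(r)\asymp2^{tB_d(t)}$ and $\mathbb E_Q[r^{1+t}]\lesssim\Psi_p(r)$. Also, $\Psi_p(g)\asymp\rho_g^p$ if $p<s$, and $\Psi_p(g)\lesssim\mathbb E_Q[g^{1+t}]$ if $p>s$.*

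The third is the source of the exponent $s$, which is the Hölder conjugate of $d$.

**Lemma 3.** *Let $y\ge0$, and let $\psi:\mathcal U\to[0,\infty)$ be bounded and measurable with $3^d\mathbb E_Q[\psi^d]\le1/2$. Suppose that $r\ge2$ and $\psi\ge y$ wherever $\psi>0$. Then every unbiased sampler satisfies*
$$\mathbb E\big[|Z|;|Z|>y\big]\ge\tfrac14\mathbb E_Q[r\psi]-6^dy\,\mathbb E_Q[\psi^d].$$

*Proof of Theorem 1.* Put $p=dt$. By (1) and (2), it suffices to show that $2^{tB_d(t)}\lesssim\mathbb E(1+|Z|)^p$.

Let $\pi_z(\omega)=\mathbb P(Z=z\mid V=\omega)$. The array $\theta_ZV$ has density $\sum_z\pi_z\circ\theta_{-z}$, so unbiasedness gives
$$r_0-1=\sum_z(\pi_z\circ\theta_{-z}-\pi_z).$$
Summing the translates of this identity over a cube $\Lambda$ of side $\ell$, we get
$$\ell^d\Delta_{\ell^d}\le\sum_z\varepsilon_z(\ell),\qquad \varepsilon_z(\ell)=\Big\|\sum_{x\in\Lambda-z}\pi_z\circ\theta_x-\sum_{x\in\Lambda}\pi_z\circ\theta_x\Big\|_{L^1(\mu)}.\tag{3}$$
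After cancellation, the two sums have equally many terms, at most $\ell^d\min\{1,|z|/\ell\}$ each. Hence
$$\varepsilon_z(\ell)\le2\,\mathbb P(Z=z)\,\ell^d\min\{1,|z|/\ell\}.\tag{4}$$

*Case 1: $t<\min\{1/d,1/2\}$.* Since $0<p<1$, (3) and (4) give
$$\sum_{j\ge0}2^{jp}\Delta_{2^{jd}}\le2\,\mathbb E\sum_{j\ge0}2^{jp}\min\{1,2^{-j}|Z|\}\lesssim\mathbb E|Z|^p.$$
Lemma 1 completes this case.

*Case 2: $d\le2$ and $t\ge1/2$.* We claim that $\varepsilon_z(\ell)=o(\ell^{d/2})$ for each fixed $z$. For $d=1$, this follows from (4). For $d=2$, approximate $\pi_z$ within $\eta$ in $L^1$ by a bounded function of finitely many coordinates. For the approximation, the difference in (3) has mean zero and variance $O(\ell)$. Thus $\varepsilon_z(\ell)\le2\eta|z|\ell+O(\sqrt\ell)$, and the claim follows because $\eta$ is arbitrary.

By (4), $\ell^{-d/2}\varepsilon_z(\ell)\le2\,\mathbb P(Z=z)|z|^{d/2}$. If $\mathbb E|Z|^{d/2}$ were finite, dominated convergence in (3) would give $\ell^{d/2}\Delta_{\ell^d}\to0$. This contradicts Lemma 1.

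*Case 3: $d\ge3$ and $p\ge1$.* Fix $c>0$ with $6^dc^{d-1}=1/8$, and note that $(s-1)d=s$. Let $\rho_n^s=\mathbb E_Q[r^s;2\le r\le n]$. Whenever $\rho_n>0$, apply Lemma 3 with $y=0$ and
$$\psi=c\,(r/\rho_n)^{s-1}\mathbf 1_{\{2\le r\le n\}}.$$
Here $\mathbb E_Q[\psi^d]=c^d$ and $\mathbb E_Q[r\psi]=c\rho_n$, so $\mathbb E|Z|\ge c\rho_n/4$. Since $\rho\le2+\sup_n\rho_n$, Jensen's inequality gives
$$\rho^p\lesssim\mathbb E(1+|Z|)^p.\tag{5}$$
By Lemma 2, we are done if $p<s$ or $\rho=\infty$.

Otherwise, put $a=c^{-1/s}$, so that $a^d\ge2$. For $y\ge\rho$, take
$$\psi=c\,(r/y)^{s-1}\mathbf 1_{\{(ay)^d<r\le n\}},\qquad I=\mathbb E_Q[r^s;(ay)^d<r\le n].$$
Wherever $\psi>0$, we have $r\ge2$ and $\psi\ge ca^sy=y$. Also $\mathbb E_Q[\psi^d]=c^dy^{-s}I\le c^d$ and $\mathbb E_Q[r\psi]=cy^{1-s}I$. Applying Lemma 3 and letting $n\to\infty$ gives
$$\mathbb E\big[|Z|;|Z|>y\big]\ge\frac c8\,y^{1-s}\,\mathbb E_Q[r^s;r>(ay)^d].$$
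Multiply by $y^{p-2}$ and integrate over $y\ge\rho$. Since $p>1$, we obtain
$$\int_{a\rho}^\infty y^{p-s-1}\,\mathbb E_Q[r^s;r>y^d]\,dy\lesssim\mathbb E|Z|^p.$$
The same integral over $[\rho,a\rho]$ is $\lesssim\rho^p$. Together with (5), this shows that $\Psi_p(r)\lesssim\mathbb E(1+|Z|)^p$, and Lemma 2 finishes the proof. ∎

## IV. Upper Bounds using Stationary Transport

The bound of Theorem 1 is tight in every regime.

**Theorem 2.** *If $B_d(t)<\infty$, there is an unbiased sampler in dimension $d$ with*
$$\frac1t\log\mathbb E[K^t]\le B_d(t)+c(d,t).$$

For probability densities $f,f'$ on $(\Omega,\mu)$, a *shift-coupling from $f$ to $f'$* is a pair $(V,Z)$ with $V\sim f\mu$ and $\theta_ZV\sim f'\mu$. Shift-couplings can be applied in succession, and their displacements add. A shift-coupling from $1$ to $r_0$ gives an unbiased sampler: the sender draws $Z$ from its conditional law given $V$.

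**Lemma 4.** *Suppose the laws of $V_n$ and $\theta_{Z_n}V_n$ converge in total variation to $f\mu$ and $f'\mu$, and $\{Z_n\}$ is tight. Then a subsequence of $(V_n,Z_n)$ converges in law to a shift-coupling from $f$ to $f'$. Uniform upper bounds on the moments and tails of $|Z_n|$ pass to the limit.*

*Proof.* The space $\Omega\times\mathbb Z^d$ is Polish, the pairs are tight, and $(\omega,z)\mapsto\theta_z\omega$ is continuous. Apply Prokhorov's theorem and Fatou's lemma. ∎

The next lemma turns a vector field into a shift-coupling. For $G=(G_1,\ldots,G_d)$, write $\|G\|_p=\sum_i\|G_i\|_{L^p(\mu)}$, and let $e_1,\ldots,e_d$ be the unit vectors.

**Lemma 5.** *Let $f$ be a probability density. Suppose that $\|G\|_1<\infty$ and*
$$f-1=\sum_i(G_i\circ\theta_{-e_i}-G_i).\tag{6}$$
*There is a shift-coupling from $1$ to $f$ whose displacement $W$ satisfies $\mathbb E|W|^p\lesssim1+\|G\|_p^p$ for every $p\ge1$. Moreover, whenever $G=G'+G''$, $p',p''\ge1$ and $y>0$,*
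$$\mathbb P(|W|>y)\lesssim e^{-y/4}+\big(\|G'\|_{p'}/y\big)^{p'}+\big(\|G''\|_{p''}/y\big)^{p''}.\tag{7}$$

With $f=r_0$, the field would be too large near sites of large weight. We therefore first spread each weight $r_x$ over sites at distance $\lfloor r_x^{1/d}\rfloor$. The shell $\{x\in\mathbb N_0^d:|x|=n\}$ has $1/\lambda_n$ points, where $\lambda_n=\binom{n+d-1}{d-1}^{-1}$. Thus
$$f=\sum_{x\in\mathbb N_0^d}\lambda_{|x|}\,r_x\,\mathbf 1_{\{|x|^d\le r_x<(|x|+1)^d\}}\tag{8}$$
is a probability density. For $g=r\mathbf 1_A$, put $Y_x=g(\omega_x)\mathbf 1_{\{r_x<|x|^d\}}$ and
$$G_i[g]=\sum_{n\ge1}\ \sum_{x\in\mathbb N_0^d,\ |x|=n}\frac{x_i}{n}\,\lambda_n\,(Y_x-\mathbb EY_x).\tag{9}$$

**Lemma 6.** *Let $d\ge3$ and $\rho<\infty$. The series (9) converges in $L^1(\mu)$, and $\|G[g]\|_p^p\lesssim\Psi_p(g)$ for all $p\ge1$. The field $G[r]$ satisfies (6) for the density (8).*

Appendices E and F prove Lemmas 5 and 6.

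*Proof of Theorem 2.* Put $p=dt$.

*Case 1: $t<\min\{1/d,1/2\}$.* Fix a cube $\Lambda$ of side $2^J$. For $x\in\Lambda$, let $\eta_j(x)$ be the average of the weights $r_{x'}(\omega)$ over the dyadic subcube of side $2^j$ containing $x$.

The measures $\eta_{j+1}$ and $\eta_j$ have equal mass on each dyadic subcube of side $2^{j+1}$. Transport the first to the second by leaving their minimum in place and distributing the excess within each such subcube in proportion to the deficits. This moves mass $\frac12\sum_x|\eta_{j+1}(x)-\eta_j(x)|$ a distance of at most $d2^{j+1}$. Composing these steps gives a plan $\kappa_\omega(x,x')$ with marginals $\eta_J$ and $\eta_0$.

Draw $(\omega,x,x')$ from the probability measure $|\Lambda|^{-1}\kappa_\omega(x,x')\mu(d\omega)$. Set $V_J=\theta_x\omega$ and $Z_J=x'-x$. Then $\theta_{Z_J}V_J\sim r_0\mu$. The law of $V_J$ is within $\frac12\Delta_{2^{Jd}}$ of $\mu$ in total variation, and this tends to zero by the law of large numbers. Since $|\cdot|^p$ is subadditive, Lemma 1 gives
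$$\mathbb E|Z_J|^p\le\sum_{j<J}(d2^{j+1})^p\,\frac{\Delta_{2^{jd}}+\Delta_{2^{(j+1)d}}}2\lesssim\int_0^\infty w^{1-t}.$$
Now apply Lemma 4 and (1).

*Case 2: $d\ge3$ and $p\ge1$.* Lemmas 5 and 6 give a shift-coupling from $1$ to the density (8) with $\mathbb E|W|^p\lesssim\Psi_p(r)$. From the resulting array, choose a second displacement $X=x$ with probability equal to the $x$th term of (8) divided by $f$. On $\{X=x\}$, the final array has density
$$\lambda_{|x|}\,r_0\,\mathbf 1_{\{|x|^d\le r_0<(|x|+1)^d\}}.$$
These densities sum to $r_0$, so $Z=W+X$ is unbiased. The same formula shows that
$$|X|^d\le R:=r(U_K).\tag{10}$$
Hence $\mathbb E|X|^p\le\mathbb E_Q[r^{1+t}]$. Lemma 2 now gives $\mathbb E(1+|Z|)^p\lesssim2^{tB_d(t)}$. ∎

Taking $t=1/d$ in Theorems 1 and 2 gives the following criterion.

**Corollary 1.** *For $P\ne Q$, an unbiased sampler with $\mathbb E|Z|<\infty$ exists if and only if $d\ge3$ and $D_{d/(d-1)}(P\|Q)<\infty$.*

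We turn to arbitrary codes. These can assign short codewords to a sparse set of distant sites, which removes the dependence on dimension.

**Theorem 3.** *Let $d\ge1$, $t>0$ and $D_\alpha^{\rm CS}<\infty$. There are an unbiased sampler in dimension $d$ and a code with*
$$L(t)\le D_\alpha^{\rm CS}(P\|Q)+c(t).$$

By Proposition 1, every exact sampler costs at least $D_\alpha^{\rm CS}$, so the penalty for unbiasedness is at most $c(t)$ bits. For example, for each $\alpha\in(0,1)$ an extra head on $\mathbb Z$ can be found with $H_\alpha(Z)<\infty$, even though $\mathbb E|Z|^{1/2}$ must be infinite. The proof uses the following lemma, established in Appendix G.

**Lemma 7.** *Suppose an unbiased sampler in dimension $b$ has displacement $\tilde Z$ with $H_\alpha(\tilde Z)<\infty$. For every $d\ge1$ and $\eta>0$, there is an unbiased sampler in dimension $d$ with $H_\alpha(Z)\le H_\alpha(\tilde Z)+\eta$.*

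*Proof of Theorem 3.* Let $b\ge3$ be the smallest integer with $t/2>1/(b-1)$. By Proposition 1, $D_{b/(b-1)}\le D_{1+t}<\infty$. We may therefore construct $\tilde Z=W+X$ in dimension $b$, as in Case 2 above.

For $y>0$, apply (7) with
$$G'=G[r\mathbf 1_{\{r\le y^b\}}],\quad p'=2bt,\qquad G''=G[r\mathbf 1_{\{r>y^b\}}],\quad p''=bt/2.$$
Both exponents exceed $b/(b-1)$. Lemmas 2 and 6 give
$$\|G'\|_{p'}^{p'}\lesssim\mathbb E[R^{2t};R\le y^b],\qquad \|G''\|_{p''}^{p''}\lesssim\mathbb E[R^{t/2};R>y^b].$$
With $\chi(u)=\min\{u^{t/2},u^{2t}\}$, these bounds and (10) imply
$$\mathbb P(|\tilde Z|>2y)\lesssim e^{-y/4}+\mathbb E\,\chi(R/y^b).\tag{11}$$

Put $y_j=2^{j/b}$, $q_0=\mathbb P(R\le1)$, and $q_i=\mathbb P(2^{i-1}<R\le2^i)$ for $i\ge1$. The set $\{2y_j<|x|\le2y_{j+1}\}$ has $\lesssim2^j$ sites. Apply Hölder's inequality on each such set, followed by (11) and the subadditivity of $u^\alpha$. Since $1-\alpha=\alpha t$,
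$$\begin{aligned}
\sum_x\mathbb P(\tilde Z=x)^\alpha&\lesssim1+\sum_{j\ge0}2^{j(1-\alpha)}\,\mathbb P(|\tilde Z|>2y_j)^\alpha\\
&\lesssim1+\sum_{i\ge0}2^{i(1-\alpha)}q_i^\alpha\sum_{j\ge0}\big(2^{(j-i)t}\chi(2^{i-j})\big)^\alpha .
\end{aligned}$$
The inner sum is bounded uniformly in $i$. For $i\ge1$, we have $q_i\le2^iw(2^{i-1})$, so
$$2^{i(1-\alpha)}q_i^\alpha\le4\int_{2^{i-2}}^{2^{i-1}}w^\alpha.$$
As $\int_0^\infty w^\alpha\ge1$, it follows that $\sum_x\mathbb P(\tilde Z=x)^\alpha\lesssim\int_0^\infty w^\alpha$, with a factor depending only on $t$. Lemma 7 and Campbell's theorem complete the proof. ∎

## V. Asymptotic Results

Now let the target and proposal be $P^{\otimes n}$ and $Q^{\otimes n}$, with the array dimension $d$ fixed. Write $L^{\rm all}_{n,d}(t)$ and $L^{\rm mon}_{n,d}(t)$ for the infimum of the Campbell cost over unbiased samplers with arbitrary and monotone codes, respectively. Define
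$$\beta(t)=\begin{cases}
\dfrac1{1-t}=\dfrac{\alpha}{2\alpha-1},&t<\min\{1/d,1/2\},\\[8pt]
\dfrac d{d-1},&d\ge3,\ \ 1/d\le t\le1/(d-1),\\[8pt]
1+t=\dfrac1\alpha,&d\ge3,\ \ t>1/(d-1).
\end{cases}$$

**Theorem 4.** *Let $P\ll Q$, $P\ne Q$ and $t>0$.*

*(a) If $D_{1+t+\delta}<\infty$ for some $\delta>0$, then for every $d$,*
$$\lim_{n\to\infty}\frac{L^{\rm all}_{n,d}(t)}n=D_{1+t}(P\|Q).$$

*(b) Suppose that $d\ge3$ or $t<1/2$. If $D_{\beta(t)+\delta}<\infty$ for some $\delta>0$, then*
$$\lim_{n\to\infty}\frac{L^{\rm mon}_{n,d}(t)}n=D_{\beta(t)}(P\|Q).$$

*(c) If $d\le2$ and $t\ge1/2$, then $L^{\rm mon}_{n,d}(t)=\infty$ for every $n$.*

*Proof.* For $0<\delta'\le\delta$, Proposition 1, Theorem 3 and additivity give
$$nD_{1+t}\le L^{\rm all}_{n,d}(t)\le nD_{1+t+\delta'}+O(1).$$
Divide by $n$, let $n\to\infty$, and then let $\delta'\to0$. This proves (a).

Theorem 1 gives (c). It also gives the lower bound in (b), because $B_d(t)\ge D_{\beta(t)}$ for every pair of distributions.

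For the upper bound, fix $0<\delta'\le\delta$ and put $t'=(1+\epsilon)t$. For all small $\epsilon>0$, the order $\beta(t')$ is defined, $\beta(t')<\beta(t)+\delta'$, and $(d-1)t'\ne1$. By Proposition 1, the value of $B_d(t')$ for the product pair is then at most $nD_{\beta(t)+\delta'}+O(1)$.

Use the sampler of Theorem 2 at order $t'$, together with the lengths
$$n_k=\big\lceil(1+\epsilon)\log k+\log(1+1/\epsilon)\big\rceil.$$
These are monotone and satisfy Kraft's inequality. They give
$$L(t)\le\frac{1+\epsilon}{t'}\log\mathbb E[K^{t'}]+O(1)\le(1+\epsilon)\,nD_{\beta(t)+\delta'}+O(1).$$
Divide by $n$, and let $n\to\infty$, $\epsilon\to0$ and $\delta'\to0$ in that order. ∎

As $t\to0$, both rates tend to the relative entropy. The dependence on dimension therefore disappears, to first order, in the limit of expected length.

## VI. Numerical Examples

If $P$ and $Q$ are normal with equal variances and different means, then $D_\gamma=\gamma D(P\|Q)$. The table gives the optimal asymptotic cost of unbiased sampling as a multiple of $D(P\|Q)$.

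| Code and dimension | $t=0.2$ | $t=0.3$ | $t=0.4$ | $t=0.5$ | $t=1$ |
|---|---|---|---|---|---|
| Monotone, $d=1,2$ | 1.25 | 1.43 | 1.67 | $\infty$ | $\infty$ |
| Monotone, $d=3$ | 1.25 | 1.43 | 1.50 | 1.50 | 2 |
| Monotone, $d=4$ | 1.25 | 1.33 | 1.40 | 1.50 | 2 |
| Arbitrary, any $d$ | 1.20 | 1.30 | 1.40 | 1.50 | 2 |

Next let $Q$ be standard normal, let $P$ be centered normal with variance $\sigma^2>1$, and take $d\ge3$. Here $D_\gamma<\infty$ exactly when $\gamma(1-\sigma^{-2})<1$. By [1, Lemmas 1 and 2], an exact sampler with $\mathbb E|Z|<\infty$ exists if and only if $\sigma^2<d+1$. By Corollary 1, an unbiased one exists if and only if $\sigma^2<d$.

## VII. Conclusion

The unused proposals of an exact sampler can be kept exactly i.i.d. at an extra Campbell cost bounded in terms of $t$ alone. With monotone codes, the cost depends on the dimension of the array, and for $d\ge3$ the Sobolev exponent connects the two Rényi orders found in [1].

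Our samplers are obtained by compactness and may depend on the whole array, so we make no claim about their running time. We have also not optimized the constants. In particular, we do not know whether the constant in Theorem 3 can be kept bounded as $t\to0$.

## Appendix

### A. Proof of Proposition 1

Minkowski's inequality applied to $r=\int_0^\infty\mathbf 1_{\{r>h\}}dh$ gives $\|r\|_{1/a}\le\int w^a$, which is the first bound. With $N=2^{D_\gamma}<\infty$, Markov's inequality gives $w(h)\le\min\{h^{-1},N^{\gamma-1}h^{-\gamma}\}$. Splitting the integral at $N$ yields
$$\int_0^\infty w^a\le N^{1-a}\Big(\frac1{1-a}+\frac1{a\gamma-1}\Big).$$

For the last claim, write $r=\sum_kf_k$, where $f_k(u)=\mathbb P(K=k\mid U_k=u)\le1$. The functional $f\mapsto\int_0^\infty Q(|f|>h)^a\,dh$ is a norm on the Lorentz space $L^{1/a,1}(Q)$. The triangle inequality, monotone convergence and Jensen's inequality give
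$$\int_0^\infty w^a\le\sum_k\int_0^1Q(f_k>h)^a\,dh\le\sum_k\mathbb P(K=k)^a.\qquad∎$$

### B. Proof of Lemma 1

We first show that
$$\frac2e\int_1^\infty w\,\mathbf 1_{\{w\le1/m\}}\,dh\le\Delta_m\le\int_0^\infty\min\{2w,\sqrt{w/m}\}\,dh.\tag{12}$$
For the upper bound, write $r-1=\int_0^\infty(\mathbf 1_{\{r>h\}}-w(h))\,dh$. Bound each empirical average by the triangle inequality or by its standard deviation.

For the lower bound, let $h_0=\inf\{h\ge1:w(h)\le1/m\}$ and $A=\{r>h_0\}$. Right continuity gives $Q(A)\le1/m$. Therefore
$$\frac{\Delta_m}2\ge\mathbb E\Big[\frac1m\sum_{i\le m}r(U_i)-1;\ U_i\in A\text{ for some }i\le m\Big]=\big(P(A)-Q(A)\big)\big(1-Q(A)\big)^{m-1}.$$
The last factor is at least $1/e$, and $P(A)-Q(A)\ge\int_{h_0}^\infty w$. This proves (12).

Put $m_j=2^{jd}$. For $0<v\le1$ and $0<t<1/2$, summing geometric series gives
$$\sum_jm_j^t\,v\,\mathbf 1_{\{m_j\le1/v\}}\asymp v^{1-t},\qquad\sum_jm_j^t\min\{2v,\sqrt{v/m_j}\}\lesssim v^{1-t}.$$
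The first claim follows from (12), since $\int_0^1w^{1-t}\le1\le\int_0^\infty w^{1-t}$.

If $P\ne Q$, take $A=\{r>1\}$, so that $0<Q(A)<1$. Then $\mathbb E_Q[r-1\mid\mathbf 1_A]$ is a nonzero multiple of $\mathbf 1_A-Q(A)$. Conditional Jensen and the central limit theorem give the second claim. ∎

### C. Proof of Lemma 2

If $\rho_g=\infty$, both sides of each asserted comparison with $\Psi_p$ on the left are infinite, and the claims are immediate. Otherwise, Tonelli's theorem gives
$$\Psi_p(g)=\rho_g^p+\mathbb E_Q\Big[g^s\int_{\rho_g}^{\max\{\rho_g,\,g^{1/d}\}}y^{p-s-1}\,dy\Big].$$
For $p<s$, this is $\asymp\rho_g^p$, and $\rho^p=2^{tD_s}$. For $p=s$ and $g=r$, it equals $2^{tB_d(t)}$.

Note that $s+(p-s)/d=1+t$. For $p>s$, the second term is therefore at most $\mathbb E_Q[g^{1+t}]/(p-s)$. Also $t>s-1$, so Jensen's inequality gives
$$\rho_g^p=\mathbb E_P[r^{s-1}\mathbf 1_A]^{t/(s-1)}\le\mathbb E_Q[g^{1+t}].$$

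It remains to show that $\mathbb E_Q[r^{1+t}]\lesssim\Psi_p(r)$ for every $p\ge1$. We have $\mathbb E_Q[r^{1+t};r\le(2\rho)^d]\le(2\rho)^p$. On $\{r>(2\rho)^d\}$, restricting the inner integral to $[r^{1/d}/2,r^{1/d}]$ makes the integrand of the expectation a constant multiple of $r^{1+t}$. ∎

### D. Proof of Lemma 3

Define the bounded function
$$\phi(\omega)=\sup_{x\in\mathbb Z^d}\big(\psi(\omega_x)-|x|\big)^+,$$
and let $\phi'$ be the same supremum over $x\ne0$. At most $(3u)^d$ nonzero sites have $|x|<u$, and for $u\ge1$ this bound also covers the origin. Thus $\mu(\phi'>0)\le3^d\mathbb E_Q[\psi^d]\le1/2$.

Now $\phi=\phi'+(\psi(\omega_0)-\phi')^+$, and $\phi'$ is independent of $\omega_0$. By unbiasedness,
$$\mathbb E[\phi(\theta_ZV)-\phi(V)]=\mathbb E_\mu\big[(r_0-1)(\psi(\omega_0)-\phi')^+\big]\ge\tfrac14\mathbb E_Q[r\psi].$$
For the inequality, restrict the nonnegative integrand to $\{\phi'=0\}$ and use $r-1\ge r/2$ on $\{\psi>0\}$.

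On the other hand, $\phi(\theta_ZV)-\phi(V)\le|Z|$ always. Suppose this difference is positive and $|Z|\le y$. Then $y\ge1$, and some site $x$ has $\psi(V_x)>|x-Z|$. Since $\psi(V_x)\ge y$, that site satisfies $|x|<2\psi(V_x)$. The probability that such a site exists is at most $6^d\mathbb E_Q[\psi^d]$. Consequently,
$$\mathbb E[\phi(\theta_ZV)-\phi(V)]\le\mathbb E\big[|Z|;|Z|>y\big]+6^dy\,\mathbb E_Q[\psi^d].\qquad∎$$

### E. Proof of Lemma 5

Put $F_{e_i}=G_i^+$ and $F_{-e_i}=G_i^-\circ\theta_{-e_i}$. With $e$ ranging over $\pm e_1,\ldots,\pm e_d$, let
$$\Phi=\sum_eF_e,\qquad\tilde\Phi=\sum_eF_e\circ\theta_{-e}.$$
Then (6) reads $f-1=\tilde\Phi-\Phi$, and $\|\Phi\|_p\le2\|G\|_p$.

Fix an integer $m\ge2$. Set $n=m^2$, $\mathcal S=\{\Phi>m\}$, and
$$f_j=1+\frac jn(f-1)\ge1-\frac jn.$$
Start a Markov chain at $V_0\sim\mu$. At step $j=0,\ldots,n-m-1$, the chain stays put if $V_j\in\mathcal S$. Otherwise it moves to $\theta_eV_j$ with probability $F_e(V_j)/(nf_j(V_j))$ for each $e$, and stays put with the remaining probability. This is well defined because $\Phi/(nf_j)\le m/(n-j)\le1$ off $\mathcal S$.

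*The final law.* Let $g_j$ be the density of $V_j$. We claim that $g_j\le f_j$ off $\mathcal S$. This holds for $j=0$. If it holds for $j$, the incoming density at step $j$ is at most $\tilde\Phi/n$ everywhere. Off $\mathcal S$, we therefore have
$$g_{j+1}\le f_j-\Phi/n+\tilde\Phi/n=f_{j+1}.$$
On $\mathcal S$, the same bound on the incoming density gives $g_j\le1+\tilde\Phi$. Hence
$$\|g_{n-m}-f\|_1\le2\int_{\mathcal S}(1+\tilde\Phi)\,d\mu+\frac2m\longrightarrow0\qquad(m\to\infty).$$

*The displacement.* Its norm is at most the number $N$ of moves. The sum of the conditional move probabilities is
$$T=\sum_j\frac{\mathbf 1_{\mathcal S^c}(V_j)\,\Phi(V_j)}{nf_j(V_j)}.$$
Successive conditioning and $1+u\le e^u$ give $\mathbb E[2^Ne^{-T}]\le1$. Thus
$$\mathbb P(N>y)\le2^{-y}e^{y/4}+\mathbb P(T>y/4)\le e^{-y/4}+\mathbb P(T>y/4).\tag{13}$$
By Minkowski's inequality and the bound $g_j\le f_j$ off $\mathcal S$,
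$$\|T\|_p\le\frac1n\sum_j\Big(\int f_j^{1-p}\Phi^p\,d\mu\Big)^{1/p}\le\frac{\|\Phi\|_p}n\sum_{j<n}\Big(1-\frac jn\Big)^{1/p-1}\le2p\|G\|_p.\tag{14}$$
Integrating (13) now gives the moment bound, uniformly in $m$.

If $G=G'+G''$, then $\Phi\le\Phi'+\Phi''$, where $\Phi'$ and $\Phi''$ are formed from $G'$ and $G''$ in the same way. Along the same chain, $T\le T'+T''$, and the calculation (14) applies to each summand. Markov's inequality and (13) give (7).

The moment bound for $p=1$ gives tightness. Lemma 4 then provides a single limit satisfying all of these bounds. ∎

### F. Proof of Lemma 6

We use Rosenthal's inequalities [23] for independent variables $X_k$. If they are centered and $q\ge2$, then
$$\mathbb E\Big|\sum X_k\Big|^q\lesssim\Big(\sum\mathbb EX_k^2\Big)^{q/2}+\sum\mathbb E|X_k|^q.$$
If they are nonnegative and $p\ge1$, then
$$\mathbb E\Big(\sum X_k\Big)^p\lesssim\Big(\sum\mathbb EX_k\Big)^p+\sum\mathbb EX_k^p.$$

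We may assume $\rho_g>0$. For $x\in\mathbb N_0^d\setminus\{0\}$, let $\zeta_x=|x|^{1-d}Y_x$. The series (9) is a sum of the independent variables $\zeta_x-\mathbb E\zeta_x$ with coefficients in $[0,(d-1)!]$.

If $\zeta_x>y>0$, then $y|x|^{d-1}<g(\omega_x)<|x|^d$. This forces $|x|>y$, hence $g(\omega_x)>y^d$, and also $|x|<(g(\omega_x)/y)^{1/(d-1)}$. Counting sites gives
$$\tau(y):=\sum_x\mu(\zeta_x>y)\le3^dy^{-s}\,\mathbb E_Q[g^s;g>y^d].$$

Split each $\zeta_x$ according to whether it exceeds $\rho_g$. Since $s<2$, for $q\ge2$ the small parts satisfy
$$\sum_x\mathbb E[\zeta_x^q;\zeta_x\le\rho_g]\le\int_0^{\rho_g}qy^{q-1}\tau(y)\,dy\lesssim\rho_g^q.$$
For $q\ge1$, the large parts satisfy
$$\sum_x\mathbb E[\zeta_x^q;\zeta_x>\rho_g]=\rho_g^q\,\tau(\rho_g)+\int_{\rho_g}^\infty qy^{q-1}\tau(y)\,dy\lesssim\Psi_q(g).$$
The series of centered small parts thus converges in $L^2$. The series of large parts converges absolutely in $L^1$, because $\Psi_1(g)\lesssim\rho_g$. Apply the first Rosenthal inequality to the former with $q=\max\{p,2\}$, and the second to the latter. Fatou's lemma gives $\|G[g]\|_p^p\lesssim\Psi_p(g)$.

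Finally, take $g=r$, and let $G_{i,n}$ be the $n$th term of (9). For $n\geq0$, put
$$S_n=\lambda_n\sum_{x\in\mathbb N_0^d,\ |x|=n}\big(r_x\mathbf 1_{\{r_x<n^d\}}-P(r<n^d)\big).$$
Define $S_n'$ in the same way, with threshold $(n+1)^d$ in place of $n^d$. Then $S_0=0$ and $\sum_iG_{i,n}=S_n$. For $|x|=n-1$, we have $\lambda_n\sum_i(x_i+1)/n=\lambda_{n-1}$, so $\sum_iG_{i,n}\circ\theta_{-e_i}=S'_{n-1}$. Therefore
$$\sum_{n=1}^m\sum_i(G_{i,n}\circ\theta_{-e_i}-G_{i,n})=\sum_{n=0}^{m-1}(S_n'-S_n)-S_m.$$
In $L^1$, the sum on the right tends to $f-1$, and $S_m\to0$ because (9) converges. This proves (6). ∎

### G. Proof of Lemma 7

It suffices to treat $d=1$. In higher dimensions, run the one-dimensional sampler on the first coordinate axis. The entries off that axis are independent of the axis and of $Z$, and their law is invariant under shifts along it.

*A random bijection from $\mathbb Z^b$ to $\mathbb Z$.* Take integers $L_1,L_2,\ldots\ge2$, to be chosen below, and put $M_j=L_1\cdots L_j$ and $M_0=1$. The sender privately draws independent uniform digits $\xi^i_j\in\{0,\ldots,L_j-1\}$ for $1\le i\le b$ and $j\ge1$. For $x\in\mathbb Z^b$, define $\xi+x$ by adding $x_i$, with carry, to the mixed-radix string $\xi^i$. This operation preserves the law of $\xi$.

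Almost surely, no string has eventually minimal or eventually maximal digits. Then $x\mapsto\xi+x$ is a bijection onto the digit arrays that differ from $\xi$ in finitely many places. The same fact holds for integer addition on the interleaved string $\xi_1^1,\ldots,\xi_1^b,\xi_2^1,\ldots,\xi_2^b,\ldots$. It follows that
$$\sigma_\xi(x)=\sum_{i,j}M_{j-1}^bL_j^{i-1}\big((\xi+x)^i_j-\xi^i_j\big)$$
is a bijection from $\mathbb Z^b$ to $\mathbb Z$. It satisfies
$$\sigma_\xi(0)=0,\qquad\sigma_\xi(z+x)=\sigma_\xi(z)+\sigma_{\xi+z}(x).\tag{15}$$

*The sampler.* Given the array $V$ on $\mathbb Z$, set $\tilde V_x=V_{\sigma_\xi(x)}$. This array is i.i.d. and independent of $\xi$. Run the given sampler on $\tilde V$ to obtain $\tilde Z$, and output $Z=\sigma_\xi(\tilde Z)$.

The digit array $\xi'=\xi+\tilde Z$ is independent of $(\tilde V,\tilde Z)$, and (15) gives
$$(\theta_ZV)_{\sigma_{\xi'}(x)}=(\theta_{\tilde Z}\tilde V)_x.$$
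So $\theta_ZV$ is a relabeling of $\theta_{\tilde Z}\tilde V$ by an independent bijection that fixes the origin. Hence $Z$ is unbiased. The receiver does not need to know $\xi$.

*Its entropy.* Fix $x$. The carry out of digit $j$ in string $i$ is
$$c^i_j=\Big\lfloor\frac{(\xi^i\bmod M_j)+x_i}{M_j}\Big\rfloor,\qquad c_0^i=x_i.$$
It takes at most two values, and it is nonzero with probability at most $|x_i|/M_j$. Digit $j$ changes by $c^i_{j-1}-L_jc^i_j$, so $x$ and the carries determine $\sigma_\xi(x)$.

Let $J$ be the last level $j\ge1$ with a nonzero carry, or $0$ if there is none. It is finite almost surely. On $\{J=j\}$, the variable $\sigma_\xi(x)$ takes at most $2^{bj}$ values. Writing $p_x=\mathbb P(\tilde Z=x)$ and using the subadditivity of $u^\alpha$, we obtain
$$\sum_z\mathbb P(Z=z)^\alpha\le\sum_xp_x^\alpha+\sum_{j\ge1}2^{bj}\sum_xp_x^\alpha\min\{1,|x|/M_j\}^\alpha.$$
Since $\sum_xp_x^\alpha<\infty$, dominated convergence lets us choose $L_1,L_2,\ldots$ successively so that the $j$th term is at most $2^{-j}\eta'$, for any given $\eta'>0$. Taking $\eta'$ small enough proves the lemma. ∎

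## References

[1] S. Hill, F. Alajaji, and T. Linder, "Communication complexity of exact sampling under Rényi information," arXiv:2506.12219, 2025.

[2] P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan, "The communication complexity of correlation," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[3] L. L. Campbell, "A coding theorem and Rényi's entropy," *Inf. Control*, vol. 8, 1965.

[4] T. van Erven and P. Harremoës, "Rényi divergence and Kullback–Leibler divergence," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[5] D. Goc and G. Flamich, "On channel simulation with causal rejection samplers," arXiv:2401.16579, 2024.

[6] G. Flamich, S. Hill, F. Alajaji, and T. Linder, "Functional information, optimal channel simulation and lossy source coding," arXiv:2611.20279, 2026.

[7] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

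[8] J. Liu and S. Verdú, "Rejection sampling and noncausal sampling under moment constraints," in *Proc. IEEE ISIT*, 2018.

[9] H. Thorisson, "Transforming random elements and shifting random fields," *Ann. Probab.*, vol. 24, 1996.

[10] G. Last, P. Mörters, and H. Thorisson, "Unbiased shifts of Brownian motion," *Ann. Probab.*, vol. 42, 2014.

[11] T. M. Liggett, "Tagged particle distributions or how to choose a head at random," in *In and Out of Equilibrium*, Birkhäuser, 2002.

[12] A. E. Holroyd and T. M. Liggett, "How to find an extra head: Optimal random shifts of Bernoulli and Poisson random fields," *Ann. Probab.*, vol. 29, 2001.

[13] A. E. Holroyd and Y. Peres, "Extra heads and invariant allocations," *Ann. Probab.*, vol. 33, 2005.

[14] M. Huesmann and K.-T. Sturm, "Optimal transport from Lebesgue to Poisson," *Ann. Probab.*, vol. 41, 2013.

[15] M. Huesmann, "Optimal transport between random measures," arXiv:1206.3672, 2012.

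[16] H. Thorisson, *Coupling, Stationarity, and Regeneration*. Springer, 2000.

[17] M. Ajtai, J. Komlós, and G. Tusnády, "On optimal matchings," *Combinatorica*, vol. 4, 1984.

[18] B. Dacorogna and J. Moser, "On a partial differential equation involving the Jacobian determinant," *Ann. Inst. H. Poincaré Anal. Non Linéaire*, vol. 7, 1990.

[19] M. Ledoux, "On optimal matching of Gaussian samples," *Zap. Nauchn. Sem. POMI*, vol. 457, 2017.

[20] D. A. Levin and Y. Peres, "Pólya's theorem on random walks via Pólya's urn," *Amer. Math. Monthly*, vol. 117, 2010.

[21] S. Chatterjee, R. Peled, Y. Peres, and D. Romik, "Gravitational allocation to Poisson points," *Ann. of Math.*, vol. 172, 2010.

[22] H. A. Dye, "On groups of measure preserving transformations. I," *Amer. J. Math.*, vol. 81, 1959.

[23] H. P. Rosenthal, "On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables," *Israel J. Math.*, vol. 8, 1970.
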